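# NEAREST-NEIGHBOR REWARDS MAXIMIZE STATE ENTROPY UP TO THE SPHERE PACKING CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to explore without extrinsic rewards is to pay the agent the logarithm of the distance from its state to the $k$-th nearest stored state. This reward comes from an entropy estimator for independent samples, whereas the agent selects its samples to make the estimate large. We determine how much true entropy this can cost, with no regularity assumption on the dynamics.

Let $p$ be the dimension, $\Delta_p$ the optimal sphere packing density in $\mathbb R^p$, and $m$ the number of states stored between reward updates. Put $L=\log(2^p\Delta_p\max\{1,m/k\})$. We prove that in every Markov decision process, every no-regret agent comes asymptotically within $L+1.7$ nats of the maximum state entropy. We also prove that an agent that plans exactly can lose $L-\log L-1.7$ nats, even when $k$ grows at a rate that makes the density estimator consistent for independent data. Finding the worst-case loss in high dimensions is therefore equivalent to finding the exponential rate of sphere packing. Finally, we give a soft nearest-neighbor reward that loses at most $1+\log(2+m/k)$ nats in every dimension.

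## 1 INTRODUCTION

Maximum state entropy (MaxEnt) exploration asks for a policy whose visits are spread as evenly as the environment allows. Hazan et al. (2019) solved this problem for finite state spaces, given oracles for planning and density estimation. In continuous spaces, the usual approach instead follows Liu & Abbeel (2021) and Seo et al. (2021) and rewards $k$-nearest-neighbor (kNN) distances.

*Rethink Maximum State Entropy* (Anonymous, n.d.) places the two approaches, which it calls MaxEnt-H and MaxEnt-LA, in one pipeline. It observes that their rewards agree when densities are estimated by kNN, and it singles out the frequency of reward updates as the essential difference. Its algorithm, MaxEnt-V, trains to convergence on each kNN reward and weights all past policies equally. The accompanying theorem assumes that the kNN functional is smooth with bounded gradient, and it bounds the value of that functional. The true entropy is not controlled. We study the true entropy reached by Algorithm 1.

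> **Algorithm 1** Exploration with a nearest-neighbor reward
>
> **Require:** integers $k,m\ge1$ and an initial buffer $X_0$ of $2k$ states.
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp; Compute the reward $r_t$ from neighbor distances in $X_{t-1}$.
> 3. &emsp; Obtain $\pi_t$, by training to convergence (MaxEnt-V) or by one update (MaxEnt-LA).
> 4. &emsp; Run $\pi_t$ and append $m$ states to the buffer to form $X_t$.
> 5. **return** the buffer and the uniform mixture of $\pi_1,\dots,\pi_T$.

Three questions arise. (**Q1**) How close is the result to the maximum entropy? (**Q2**) What role does the update frequency play? (**Q3**) Can a different reward do better?

For **Q1**, the worst-case loss is $L$ up to an additive $\log L+O(1)$, where

$$L=\log(2^p\Delta_p)+\log\max\{1,m/k\}.\tag{1}$$

The first term appears because an agent can arrange its visits as a dense sphere packing, which makes a crowded region look empty to the estimator. For **Q2**, one policy update per reward suffices for our guarantee. The frequency matters through the number of states stored under a single reward, which is the second term. For **Q3**, a positive definite kernel in the neighbor count replaces the first term by an absolute constant.

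Our contributions are as follows:

- We prove a finite-time guarantee on the true entropy reached with kNN rewards, for arbitrary dynamics and every $k$ (Theorem 1). To our knowledge, it is the first such guarantee without assumptions on the dynamics or on the estimation error.
- We prove that the guarantee is asymptotically tight (Theorem 2). For $m\ge k$, we also determine the worst-case optimality gap under the MaxEnt-H reward up to an absolute constant.
- We give a reward with the same single parameter $k$ whose loss does not grow with the dimension (Theorem 3).

## 2 PRELIMINARY

**Markov decision process:** The state space, actions and transitions are arbitrary. A fixed measurable encoder maps states to $\Omega=[0,1]^p$, and all distances and entropies refer to encoded states. Policies may be randomized and history dependent. We write $d_\pi$ for the law of the encoded state at a random time, which is uniform on $\{1,\dots,H\}$ for horizon $H$ and geometric under discounting. We put $\langle\nu,r\rangle=\int r\,d\nu$.

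**State entropy:** Let $h(\nu)$ be the differential entropy, with $h(\nu)=-\infty$ if $\nu$ has no density. The target is $h^*=\sup_\pi h(d_\pi)$. We assume $h^*>-\infty$, as otherwise there is nothing to prove.

A buffer is finite, so its entropy has to be read on a grid or in the limit. For $\delta=2^{-j}$, partition $\Omega$ into cubes $Q$ of side $\delta$ and set

$$h_\delta(\nu)=\sum_Q\nu(Q)\log\frac{\delta^p}{\nu(Q)}.$$

It is standard that $h_\delta(\nu)$ decreases to $h(\nu)$ as $\delta\to0$.

**Sphere packing:** $V$ is the volume of the unit ball of $\mathbb R^p$, and $\Delta_p$ is the supremum of the densities of packings by equal balls. We have $2\Delta_1=2$, and $2^p\Delta_p\ge2(p-1)\zeta(p)>e$ for $p\ge2$ (Ball, 1992).

### 2.1 THE kNN REWARD

For a buffer $X$, counted with multiplicity, and a kernel $K$ with $v=\int K$, define

$$\rho_X(x)=\inf\Big\{u>0:\sum_{y\in X}K\Big(\frac{x-y}{u}\Big)\ge k\Big\},\qquad w_X(x)=\frac{v\,\rho_X(x)^p}{k}.\tag{2}$$

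Until Section 5, $K$ is the indicator of the closed unit ball. Then $v=V$ and $\rho_X$ is the kNN distance. The reward is $r_t=\log w_{X_{t-1}}$, which differs from the MaxEnt-V reward by a constant.

Write $n=mT$. Theorem 1 also allows a floor, $r_t=\log\max\{w_{X_{t-1}},c\}$ with $0\le c\le n^{-2}$. Unless stated otherwise, $c=0$.

### 2.2 SAMPLING AND TRAINING

Given the past and $\pi_t$, the empirical distribution of batch $t$ is assumed to have mean $d_{\pi_t}$. States within a batch may be dependent, as they are along an episode.

Let $\mu_T$ be the empirical distribution of the $n$ collected states. A *limit distribution* is a weak limit point of $(\mu_T)$. By the martingale strong law, these are almost surely also the limit points of the returned mixtures $\frac1T\sum_t d_{\pi_t}$.

Training quality is measured by

$$\mathrm{Reg}_T(\pi)=\frac1T\sum_{t=1}^T\big(\langle d_\pi,r_t\rangle-\langle d_{\pi_t},r_t\rangle\big).$$

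This is at most the average training error. Under *exact planning*, $\pi_t$ maximizes $\langle d_\pi,r_t\rangle$, so $\mathrm{Reg}_T\le0$.

## 3 ANALYSIS OF THE kNN REWARD

We use the abbreviations

$$\Lambda=2^p\Delta_p\,\frac{k+m-1}{k}\le2e^L,\qquad \tau=\frac1n\sum_{j=1}^n\min\Big\{1,\Big(\frac{k+m}{j}\Big)^{1/p}\Big\}.$$

We have $\tau\to0$ when $(k+m)/n\to0$, and $\tau\le2((k+m)/n)^{1/p}$ for $p\ge2$.

On adaptively chosen data, $nw_X$ need not approximate an inverse density. We replace estimation accuracy by two one-sided inequalities that hold for every buffer. The first says that a policy of high entropy is always paid well.

**Proposition 1** *Let $X$ have $N\ge2k$ points and empirical distribution $\mu_X$. Let $f$ be a density of finite entropy, $g$ a density on $\Omega$ with Lipschitz logarithm, and $\phi$ a Lipschitz function. Then, with $C=C(p,g,\phi)$,*

$$\langle f,\log w_X\rangle\ge h(f)-\log N-1+\langle f,\phi\rangle-\log\langle\mu_X,e^\phi\rangle-\sqrt{2\,\mathrm{KL}(f\|g)}-C(k/N)^{1/p}.$$

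The second says that an agent cannot be paid well unless its states have high entropy. If the collected state $x_i$ belongs to batch $t$, put $\rho_i=\rho_{X_{t-1}}(x_i)$ and $w_i=w_{X_{t-1}}(x_i)$.

**Proposition 2** *For every sequence of batches and every $\delta$ with $\delta^p\ge1/n$, we have, with $C=C(p)$,*

$$\frac1n\sum_{i=1}^n\log\max\{w_i,n^{-2}\}\le h_\delta(\mu_T)-\log n+\log\Lambda+1+C\tau/\delta.$$

Together they give the guarantee.

**Theorem 1** *Run Algorithm 1 in any MDP, with $n\ge k$. With probability at least $1-\alpha$, the following holds for every policy $\pi$ of finite entropy, every density $g$ on $\Omega$ with Lipschitz logarithm, and every $\delta$ with $\delta^p\ge1/n$:*

$$h(d_\pi)-h_\delta(\mu_T)\le\log\Lambda+1+\mathrm{Reg}_T(\pi)+\sqrt{2\,\mathrm{KL}(d_\pi\|g)}+C\Big[\frac\tau\delta+\log(en)\sqrt{\frac{\log(1/\alpha)}T}\Big].$$

*The constant $C$ depends only on $p$ and $g$.*

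The algorithm uses neither $g$ nor $\delta$, and the KL term can be made arbitrarily small by the choice of $g$.

In the limit we can also control coverage. For $\mu$ of finite entropy, define

$$G(\mu)=\sup_{\pi:\,h(d_\pi)>-\infty}\big[h(d_\pi)+\mathrm{KL}(d_\pi\|\mu)\big]-h(\mu).$$

The bracket equals $\langle d_\pi,-\log\mu\rangle$. Thus $G(\mu)$ is the amount that a policy can still gain under the exact MaxEnt-H reward.

**Corollary 1** *Fix $k$ and $m$. Suppose that, almost surely, $\limsup_T\mathrm{Reg}_T(\pi)\le\varepsilon$ for all $\pi$ of finite entropy. Then almost surely every limit distribution $\mu$ has a density, and*

$$h^*-h(\mu)\le\log\Lambda+1+\varepsilon,\qquad G(\mu)\le\log\Lambda+2+\varepsilon.$$

In particular, $\mu$ gives positive mass to every set that some policy of finite entropy visits with positive probability.

Theorem 1 needs only small regret against one fixed policy. Training to convergence is therefore unnecessary, by the argument of Even-Dar et al. (2009).

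**Proposition 3** *Let the horizon be $H$, let the action set $\mathcal A$ be finite, and take $c=n^{-2}$. One softmax natural policy gradient step per reward, with exact action values and a suitable step size, gives*

$$\mathrm{Reg}_T(\pi)\le C(p)\,H\log(en)\sqrt{\log|\mathcal A|/T}\quad\text{for every }\pi.$$

## 4 THE SPHERE PACKING LOSS IS ATTAINED

Put $\Phi(z)=z-\log z-1$ for $z>1$, and $\Phi(z)=0$ otherwise.

**Theorem 2** *Run Algorithm 1 with exact planning and arbitrary tie-breaking.*

*(a) Fix $p$, $L>1$ and $\varepsilon>0$. There are $\theta,\delta_0>0$ and a box $B$ with the following property. Whenever $k,m$ satisfy (1) and $k+m\le\theta n$, there is an MDP with finitely many actions in which the uniform law on $B$ attains $h^*$ and, with probability at least $1-\varepsilon$,*

$$h^*-h_\delta(\mu_T)\ge\Phi(L)-\varepsilon\quad\text{for all }\delta\le\delta_0.$$

*(b) Fix $p$ and $m\ge k$. There is a single MDP with countably many actions in which, almost surely, some limit distribution $\mu$ satisfies*

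$$h(\mu)<h^*\quad\text{and}\quad h^*-h(\mu)\ge\Phi(L-\log2).$$

*There is also such an MDP in which, almost surely, some limit distribution has $G(\mu)\ge L-\log2$.*

*In both parts the initial buffer is part of the instance.*

When $m\le k$, the value of $L$ does not depend on $k$. Part (a) therefore covers $k\to\infty$ with $k/n\to0$. In this regime the kNN density estimator is consistent for independent data (Loftsgaarden & Quesenberry, 1965). The agent defeats it by placing $k$ visits on each center of a dense packing.

Let $\mathcal E(p,k,m)$ be the least constant that bounds $h^*-h(\mu)$ almost surely, over all instances, exact planners and limit distributions. Define $\mathcal G(p,k,m)$ in the same way from $G(\mu)$. Corollary 1 and Theorem 2(b) give our main conclusion.

**Corollary 2** *For all $p$ and all $m\ge k$,*

$$L-\log L-1.7\le\mathcal E(p,k,m)\le L+1.7,\qquad L-0.7\le\mathcal G(p,k,m)\le L+2.7.$$

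**Dependence on dimension:** The loss $\mathcal E(p,k,k)$ is $o(p)$ if and only if $\Delta_p=2^{-p+o(p)}$. Klartag (2025) proved $\Delta_p\ge c_0p^22^{-p}$ for an absolute $c_0>0$, and Kabatiansky & Levenshtein (1978) proved $\Delta_p\le2^{-(0.599+o(1))p}$. Hence

$$2\log p-\log\log p-O(1)\le\mathcal E(p,k,k)\le0.278p+o(p).$$

Later improvements of the packing bounds (Gargava et al., 2026; Zubrilina, 2026) carry over directly.

**Dependence on update frequency:** For fixed $k$, the worst-case loss tends to infinity as more states are stored per policy. The MaxEnt-V experiments use $p=7$, $k=3$ and episodes of up to 1000 steps. With $m=1000$, the bound $\Delta_7\ge\pi^3/105$ from the $E_7$ lattice gives $\mathcal E>5.57$. This is a factor of more than 250 in the effective volume $e^h$. The figure concerns the worst MDP with these parameters and says nothing about the Mujoco tasks themselves.

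## 5 A REWARD WITH DIMENSION-FREE LOSS

The indicator kernel ignores a neighbor at distance just above $u$, and a dense packing exploits this. We instead weight each neighbor by the overlap of two balls. With $\mathbb B(z,u)$ denoting the ball of center $z$ and radius $u$, let

$$K(z)=\frac{|\mathbb B(0,\tfrac12)\cap\mathbb B(z,\tfrac12)|}{|\mathbb B(0,\tfrac12)|},\qquad v=2^{-p}V.\tag{3}$$

The radius in (2) can then be found by bisection. It still adapts to the local scale of the data and needs no bandwidth.

**Theorem 3** *With the kernel (3), Propositions 1–3, Theorem 1 and Corollary 1 hold with $\Lambda=2+m/k$. In particular, if $m\le k$ and the agent has no regret, then almost surely every limit distribution satisfies*

$$h^*-h(\mu)\le1+\log3<2.1,$$

*in every MDP and every dimension.*

For comparison, take $m=k$ and $p=24$. The Leech lattice and Theorem 2(b) show that the kNN reward can lose more than 6.4 nats. The soft reward costs more to compute, since on evenly spread data its sum involves about $2^pk$ neighbors.

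## 6 RELATED WORKS

**State Entropy Maximization for Exploration** Hazan et al. (2019) analyze a Frank–Wolfe method. The view of entropy maximization as a game between a density model and a policy appears in Lee et al. (2019), Zahavy et al. (2021) and Tiapkin et al. (2023), and the outline of Theorem 1 follows it. In the tabular analysis of Tiapkin et al., the model is a normalized count with vanishing average regret. The kNN estimate is not a probability density, and Propositions 1 and 2 take the place of normalization and of the regret bound. Nearest-neighbor objectives are used by Mutti et al. (2021), Liu & Abbeel (2021) and Seo et al. (2021). The closest guarantee that we know is the conditional one of Anonymous (n.d.) described in Section 1.

**Nearest-Neighbor Estimation and Geometry** Consistency of kNN entropy estimates is known for independent samples (Singh et al., 2003; Devroye & Györfi, 2021), and Gao et al. (2026) study neighbor radii under dependent sampling. Here the samples are chosen to maximize those radii.

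Several of our tools have classical forms. Bounding sequential neighbor distances through separated sets is familiar from farthest-first traversal (Gonzalez, 1985). Proposition 1 is related to lower bounds for quantization with geometric mean error (Graf & Luschgy, 2004). Radii defined by kernel sums occur in UMAP (McInnes et al., 2018). Positive definiteness underlies packing bounds (Cohn & Elkies, 2003) and the criterion for clustering of soft particles (Likos et al., 2001).

## 7 CONCLUSION

The kNN reward reaches the maximum state entropy in every MDP up to a constant, and that constant is governed by the sphere packing density and the ratio $m/k$. Storing at most $k$ states per update and using the kernel (3) reduces it to 2.1 nats.

Our entropy bounds still differ by $\log L+O(1)$, and for $m<k$ the hard instance depends on $T$. We assume a fixed encoder and a buffer that keeps all stored states, and we do not count the samples used for training. Learned encoders, redrawn buffers and minibatch neighbor searches are outside the analysis.

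## REFERENCES

Anonymous. Rethink maximum state entropy. Manuscript under double-blind review, n.d.

K. Ball. A lower bound for the optimal density of lattice packings. *International Mathematics Research Notices*, 1992.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 157, 2003.

L. Devroye and L. Györfi. On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952, 2021.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34, 2009.

Y. Gao, Y. Hou, and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

N. Gargava, M. Gröbner, and M. Simkin. A cyclotomic gluing construction for lattice sphere packings. arXiv:2610.12619, 2026.

T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

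S. Graf and H. Luschgy. Quantization for probability measures with respect to the geometric mean error. *Mathematical Proceedings of the Cambridge Philosophical Society*, 136, 2004.

E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

G. Kabatiansky and V. Levenshtein. Bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14, 1978.

B. Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042, 2025.

L. Lee, B. Eysenbach, E. Parisotto, E. Xing, S. Levine, and R. Salakhutdinov. Efficient exploration via state marginal matching. arXiv:1906.05274, 2019.

C. Likos, A. Lang, M. Watzlawek, and H. Löwen. Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. *Physical Review E*, 63, 2001.

H. Liu and P. Abbeel. Behavior from the void: Unsupervised active pre-training. *NeurIPS*, 2021.

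D. Loftsgaarden and C. Quesenberry. A nonparametric estimate of a multivariate density function. *Annals of Mathematical Statistics*, 36, 1965.

L. McInnes, J. Healy, and J. Melville. UMAP: Uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426, 2018.

M. Mutti, L. Pratissoli, and M. Restelli. Task-agnostic exploration via policy gradient of a non-parametric state entropy estimate. *AAAI*, 2021.

Y. Seo, L. Chen, J. Shin, H. Lee, P. Abbeel, and K. Lee. State entropy maximization with random encoders for efficient exploration. *ICML*, 2021.

H. Singh, N. Misra, V. Hnizdo, A. Fedorowicz, and E. Demchuk. Nearest neighbor estimates of entropy. *American Journal of Mathematical and Management Sciences*, 23, 2003.

D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

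N. Zubrilina. Beyond Cohn–Elkies. arXiv:2612.31342, 2026.

## A APPENDIX

### A.1 PROOFS OF THE UPPER BOUNDS

We treat both kernels together, each with its own $\Lambda$, so this section also proves Theorem 3.

Both kernels are radially nonincreasing and supported in the unit ball. Adding points to $X$ can only decrease $\rho_X$. Both kernels also satisfy $K(z)\ge(1-|z|)^p\ge1-p|z|$ for $|z|\le1$. For (3), this holds because the intersection contains a ball of radius $(1-|z|)/2$. It follows that $\rho_X\le2p^{3/2}$ on $\Omega$ whenever $X$ has at least $2k$ points.

**Lemma 1** *Let $Q$ be a cube of side $\delta$, let $u>0$, and let $M$ be the number of collected states $x_i\in Q$ with $\rho_i\ge u$. Then*

$$M\le\frac{\Lambda k\,(\delta+u)^p}{v\,u^p}.$$

*Proof for the indicator kernel.* Join two of these states when their distance is less than $u$. Each has at most $k-1$ neighbors in earlier batches and at most $m-1$ in its own batch. Greedy coloring in order of collection therefore uses at most $k+m-1$ colors.

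Within a color class, all distances are at least $u$. This remains true when the class is repeated with period $\delta+u$ in each coordinate. Balls of radius $u/2$ around the repeated points form a packing, so the class has at most $\Delta_p(\delta+u)^p/(V(u/2)^p)$ points. Multiplying by $k+m-1$ gives the claim.

*Proof for the kernel (3).* By continuity of $K$, the condition $\rho_i\ge u$ implies that the kernel sum at $x_i$ over earlier batches is at most $k$. Its own batch, including $x_i$, contributes at most $m$. Summing over ordered pairs of the $M$ states gives

$$\sum_{i,j}K\big((x_i-x_j)/u\big)\le M(2k+m).$$

Let $F=\sum_i\mathbf 1_{\mathbb B(x_i,u/2)}$. The left side equals $\int F^2/(vu^p)$. The function $F$ has integral $Mvu^p$ and is supported in a cube of side $\delta+u$. By Cauchy–Schwarz, the left side is at least $M^2vu^p/(\delta+u)^p$, and the claim follows. ∎

#### A.1.1 PROOF OF PROPOSITION 1

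Shift $\phi$ so that $\langle\mu_X,e^\phi\rangle=1$, and put $q=e^\phi/g$. Then $|\phi|$ is at most the oscillation of $\phi$, so $q$ is bounded independently of $X$. Let $\ell$ be a Lipschitz constant for both $\log g$ and $\log q$. Define

$$Z(x)=\frac{Nw_X(x)}{q(x)},\qquad u_0=\Big(\frac{k\max q}{Nv}\Big)^{1/p}.$$

Fix $z\in(0,1]$ and let $u(x)=(kzq(x)/(Nv))^{1/p}\le u_0$. If $Z(x)<z$, then $\rho_X(x)<u(x)$, and so

$$\sum_{y\in X}K\big((x-y)/u(x)\big)\ge k.$$

A nonzero term has $|x-y|\le u_0$. For such a term, $g(x)\le e^{\ell u_0}g(y)$ and $u(x)^p\le e^{\ell u_0}u(y)^p$. Since $K$ is radially nonincreasing,

$$\int_\Omega g(x)K\Big(\frac{x-y}{u(x)}\Big)dx\le e^{2\ell u_0}g(y)\,v\,u(y)^p=e^{2\ell u_0}\frac{kz}{N}e^{\phi(y)}.$$

Summing over $y$ and applying Markov's inequality gives $\mathbb P_g(Z<z)\le e^{2\ell u_0}z$.

Hence $Y=(-\log Z-2\ell u_0)_+$ satisfies $\mathbb P_g(Y>s)\le e^{-s}$, and $\mathbb E_ge^{\lambda Y}\le1/(1-\lambda)$ for $0<\lambda<1$. With $D=\mathrm{KL}(f\|g)$, the Donsker–Varadhan inequality yields

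$$\mathbb E_fY\le\frac{D-\log(1-\lambda)}\lambda\le1+\frac D\lambda+\frac{\lambda}{2(1-\lambda)}.$$

The infimum of the right side over $\lambda$ is $1+D+\sqrt{2D}$. Finally, $-\langle f,\log g\rangle=h(f)+D$, so

$$\langle f,\log(Nw_X)\rangle=\mathbb E_f\log Z+\langle f,\phi\rangle+h(f)+D\ge h(f)+\langle f,\phi\rangle-1-\sqrt{2D}-2\ell u_0.\qquad∎$$

#### A.1.2 PROOF OF PROPOSITION 2

Let the grid cube $Q$ contain $N_Q$ collected states, ranked by decreasing $\rho_i$. If $x_i$ has rank $j$, then

$$\max\{w_i,n^{-2}\}\le\frac{\Lambda\delta^p}{j}\Big(1+\frac{\rho_i}\delta\Big)^p.$$

For $w_i>0$, the bound on $w_i$ is Lemma 1 with $u=\rho_i$. The bound on $n^{-2}$ follows from $\Lambda\ge1$, $\delta^p\ge1/n$ and $j\le n$.

Take logarithms, sum, and use $\log N_Q!\ge N_Q\log N_Q-N_Q$. This gives

$$\frac1n\sum_i\log\max\{w_i,n^{-2}\}\le\sum_Q\frac{N_Q}n\log\frac{e\Lambda\delta^p}{N_Q}+\frac p{\delta n}\sum_i\rho_i.$$

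The first sum on the right equals $h_\delta(\mu_T)-\log n+\log\Lambda+1$.

For the second, apply Lemma 1 to $Q=\Omega$, and use $\rho_i\le2p^{3/2}$ and $\Lambda k\le2^p(k+m)$. The $j$-th largest of all the radii is then at most $C(p)\min\{1,((k+m)/j)^{1/p}\}$. Thus $\frac1n\sum_i\rho_i\le C(p)\tau$. ∎

#### A.1.3 PROOF OF THEOREM 1

Let $\tilde r_t=\log\max\{w_{X_{t-1}},n^{-2}\}$, so that $\tilde r_t\ge r_t\ge\log w_{X_{t-1}}$. All the $\tilde r_t$ take values in one interval of length $R_n\le C(p)\log(en)$.

The batch average of $\tilde r_t$ has conditional mean $\langle d_{\pi_t},\tilde r_t\rangle$. By the Azuma–Hoeffding inequality and Proposition 2, there is an event of probability at least $1-\alpha$ on which, for all $\pi$ and $\delta$ under consideration,

$$\frac1T\sum_t\langle d_\pi,\log w_{X_{t-1}}\rangle-\mathrm{Reg}_T(\pi)\le h_\delta(\mu_T)-\log n+\log\Lambda+1+\frac{C\tau}\delta+R_n\sqrt{\frac{\log(1/\alpha)}{2T}}.\tag{4}$$

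Apply Proposition 1 to each term on the left, with $\phi=0$ and buffer size $N_t=2k+m(t-1)$. Since $k/N_t\le\min\{1,(k+m)/(mt)\}$, the average of $(k/N_t)^{1/p}$ is at most $\tau$. Moreover,

$$\frac1T\sum_t\log N_t\le\frac1n\int_0^n\log(2k+s)\,ds=\log n-1+\frac1n\int_0^n\log\Big(1+\frac{2k}s\Big)ds\le\log n-1+4\tau.$$

In the last step, the integral over $[0,k]$ is at most $2k$, and the integral over $[j-1,j]$ is at most $4k/j$ for $j>k$.

The average on the left of (4) is therefore at least $h(d_\pi)-\log n-\sqrt{2\,\mathrm{KL}(d_\pi\|g)}-C\tau$. Substituting proves the theorem. ∎

#### A.1.4 PROOF OF COROLLARY 1

**Removing $g$.** If $f$ has finite entropy, then $\inf_g\mathrm{KL}(f\|g)=0$. Indeed, for $g\propto e^\chi$,

$$\mathrm{KL}(f\|g)=\langle f,\log f-\chi\rangle+\log\int_\Omega e^\chi.$$

If $\chi$ is $\log f$ clipped to $[-M,M]$, this tends to zero as $M\to\infty$, by dominated convergence. Each such $\chi$ is in turn an almost everywhere limit of uniformly bounded Lipschitz functions.

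**The entropy bound.** Take $\alpha=T^{-2}$. By Borel–Cantelli, the event in (4) almost surely occurs for all large $T$. Hence, for every $\delta$,

$$\liminf_Th_\delta(\mu_T)\ge b:=h^*-\log\Lambda-1-\varepsilon.$$

Suppose $\mu_T\to\mu$ along a subsequence. Samples from $\mu_T$ and $\mu$ can be coupled to lie within distance $\delta$ with probability tending to one. On that event, the grid cube of the second sample leaves at most $3^p$ possibilities for the cube of the first. Fano's inequality gives $h_\delta(\mu)\ge b-p\log3$ for every $\delta$.

Thus $h(\mu)>-\infty$, so $\mu$ has a density and gives no mass to cube boundaries. Consequently $h_\delta(\mu_T)\to h_\delta(\mu)$ along the subsequence. Letting $\delta\to0$ gives $h(\mu)\ge b$.

**The bound on $G$.** In (4), use $w_{X_{t-1}}\ge w_{X_T}$ and apply Proposition 1 once, to $X_T$, with a general $\phi$. Pass to the limit along the subsequence, take the infimum over $g$, and let $\delta\to0$. We obtain

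$$h(d_\pi)+\langle d_\pi,\phi\rangle-\log\langle\mu,e^\phi\rangle\le h(\mu)+\log\Lambda+2+\varepsilon.$$

By the Donsker–Varadhan formula, the supremum of the left side over Lipschitz $\phi$ is $h(d_\pi)+\mathrm{KL}(d_\pi\|\mu)$. ∎

#### A.1.5 PROOF OF PROPOSITION 3

For $0\le j<H$, let $Q_{t,j}(s,a)$ be the expectation under $\pi_t$ of $\frac1H\sum_{i=j+1}^Hr_t(s_i)$, given $s_j=s$ and $a_j=a$. Start from the uniform policy and update

$$\pi_{t+1,j}(a|s)\propto\pi_{t,j}(a|s)\,e^{\eta Q_{t,j}(s,a)},\qquad\eta=R_n^{-1}\sqrt{8\log|\mathcal A|/T}.$$

For each $(j,s)$, this is the exponential weights algorithm with gains in an interval of length $R_n$. On every sequence of gains, its regret is at most $R_n\sqrt{T\log|\mathcal A|/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The performance difference identity reads

$$\langle d_\pi-d_{\pi_t},r_t\rangle=\sum_{j<H}\mathbb E_\pi\Big[Q_{t,j}(s_j,a_j)-\sum_a\pi_{t,j}(a|s_j)Q_{t,j}(s_j,a)\Big].$$

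The law in this expectation does not depend on $t$. Summing over $t$ gives $\mathrm{Reg}_T(\pi)\le HR_n\sqrt{\log|\mathcal A|/(2T)}$. ∎

### A.2 PROOFS OF THE LOWER BOUNDS

Here $K$ is the indicator kernel. We write $\psi$ for the digamma function, and recall that $\psi(k)<\log k<\psi(k+1)$ and $\psi(1)=-0.577\ldots$

**Lemma 2** *For every box $P$ and $\eta>0$ there is $\theta>0$ with the following property. If $k/N\le\theta$ and $X$ consists of $N$ independent uniform points of $P$, then with probability at least $1-\eta$,*

$$\frac1{|P|}\int_P\log(V\rho_X^p)\le\psi(k)+\log\frac{|P|}N+\eta.$$

*Proof.* Split $P$ into $J$ equal scaled copies $P_j$, and extend the sample to an infinite sequence. Put $N'=\lfloor e^{-\eta/4}N/J\rfloor$, and let $\rho^{(j)}$ be the kNN distance to the first $N'$ points that fall in $P_j$. Let $W_j$ be the average of $\log(V(\rho^{(j)})^p)$ over $P_j$. The $W_j$ are independent and identically distributed.

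For $x\in P_j$, let $\beta(x)$ be the fraction of $P_j$ covered by $\mathbb B(x,\rho^{(j)}(x))$. It has the $\mathrm{Beta}(k,N'-k+1)$ law, so

$$\mathbb E\log\beta\le\psi(k)-\log N',\qquad\operatorname{Var}\log\beta\le\pi^2/6.$$

Write $\log(V\rho^{(j)}(x)^p)=\log|P_j|+\log\beta(x)+\xi(x)$. By convexity of $P_j$, we have $\beta\ge(\rho^{(j)}/\operatorname{diam}P_j)^p$. Hence $0\le\xi\le c_P$ for a constant depending only on $P$, and $\operatorname{Var}W_j\le(\pi/\sqrt6+c_P)^2$. By Chebyshev's inequality, we can fix $J$ so that the average of the $W_j$ exceeds its mean by at most $\eta/4$, with probability at least $1-\eta/2$.

Now let $k/N\to0$. With probability tending to one, all the points used are among the first $N$, and then $\rho_X\le\rho^{(j)}$ on $P_j$. Also $\mathbb E\beta\to0$, so $\rho^{(j)}(x)\to0$ in probability. Since $\xi(x)=0$ when the ball lies inside $P_j$, the expected average of $\xi$ tends to zero. The lemma follows. ∎

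**Sites.** Periodic packings have densities arbitrarily close to $\Delta_p$. By rescaling them, a fixed box $P$ contains

$$(1-o(1))\,\frac{2^p\Delta_p|P|}{Vu^p}\qquad(u\to0)\tag{5}$$

points at distance at least $u$ from each other and from the boundary of $P$. We call such points *sites of spacing $u$*.

**The MDPs.** For $a\in(0,1)$, put $A=[0,a]\times[0,1]^{p-1}$ and $B=\Omega\setminus A$. The horizon is $m$, each batch is one episode, and $X_0\subset B$. Only the action at a separate start state matters. States in $A$ are absorbing, and a state in $B$ is followed by an independent uniform point of $B$.

The action $\mathsf B$ moves to a uniform point of $B$. Every other action moves into $A$, and so stores $m$ copies of one point. The *value* of an action is its expected average reward.

Given $\omega\in(0,1)$ and $\lambda>1$, we define $a<\omega$ by

$$\frac\omega{1-\omega}=\lambda\,\frac a{1-a}.$$

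With $\mathrm{kl}$ the binary relative entropy, direct calculation gives

$$\mathrm{kl}(\omega\|a)+\log(1-a)=\omega\log\lambda+\log(1-\omega).\tag{6}$$

If $\log\lambda>1$ and $\omega=1-1/\log\lambda$, the right side equals $\Phi(\log\lambda)$.

By the log-sum inequality, $\nu(A)\ge\omega$ implies $h(\nu)\le-\mathrm{kl}(\omega\|a)$. The same bound holds for $h_\delta(\nu)$ if $a$ is a multiple of $\delta$ and $\nu$ gives no mass to the face between $A$ and $B$.

#### A.2.1 PROOF OF THEOREM 2(a)

Take $\omega=1-1/L$. Choose $\lambda\in(1,e^L)$ so that $a$ is dyadic and (6) is at least $\Phi(L)-\varepsilon$. Let $\delta_0$ be a dyadic side length that divides $a$. Choose $\eta\in(0,\varepsilon]$ with $e^{4\eta}\lambda<e^L$, and define $N$ and $u$ by

$$N=\lfloor(1-\omega)n\rfloor-m,\qquad Vu^p=e^{2\eta}k(1-a)/N.$$

Besides $\mathsf B$, the MDP has one action for each site of spacing $u$ in $A$, which moves to that site. A policy that uses a site has an atom, so $h^*=\log(1-a)$.

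If $\theta$ is small enough, then three facts hold:

- $N\ge e^{-\eta}(1-\omega)n$.
- By (5), there are at least $e^{-\eta}2^p\Delta_pa/(Vu^p)$ sites.
- By Lemma 2, with probability at least $1-\eta$, the value of $\mathsf B$ is below $\log(Vu^p/k)$ once the first $N$ draws in $B$ have been stored.

On this event, suppose that $\mu_T(A)<\omega$. When $\mathsf B$ was last played, at least $N$ draws in $B$ were already stored. Since $\mathsf B$ was optimal, every site then had kNN distance less than $u$.

The only buffer points at distance less than $u$ from a site are its own copies. Each site therefore had at least $k$ copies. Copies arrive $m$ at a time, so it had at least $\max\{k,m\}$. It follows that

$$n\mu_T(A)\ge\max\{k,m\}\,e^{-\eta}\frac{2^p\Delta_pa}{Vu^p}=e^{L-3\eta}\frac a{1-a}N\ge\frac{e^{L-4\eta}}\lambda\,\omega n>\omega n.$$

This is a contradiction. Hence $\mu_T(A)\ge\omega$, and (6) gives $h^*-h_\delta(\mu_T)\ge\Phi(L)-\varepsilon$ for all $\delta\le\delta_0$. ∎

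#### A.2.2 PROOF OF THEOREM 2(b)

A single MDP must offer packings at infinitely many scales. If the agent could select individual sites of a fine packing, it would use them early and spoil the coarser packings. We prevent this by randomizing the coarse position of every move into $A$. Put $\lambda=0.52e^L$, which is at least $1.04$, and fix any $\omega\in(0,1)$.

**Actions.** For each level $\ell\ge1$, split $A$ into $J_\ell$ equal boxes, called tiles, whose diameters decrease to zero with $\ell$. Each tile holds $M_\ell$ sites of spacing $u_\ell$, as in (5).

An action of level $\ell$ names one site in every tile. The environment draws $y$ uniformly from $A$ and moves to the named site in the tile containing $y$. One further action, of level $\infty$, moves to $y$ itself. Mixing this action with $\mathsf B$ gives the uniform law on $\Omega$, so $h^*=0$.

An optimal action always exists. Each level is finite, and since $\rho_X$ is 1-Lipschitz, the best value at level $\ell$ has upper limit at most the value of level $\infty$.

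**Choice of parameters.** Suppose that $J=J_\ell$ and all coarser levels have been chosen. We choose $u=u_\ell$ small, and then a small bound $\sigma$ on the tile diameters of all finer levels. Write

$$b=Vu^p,\qquad M=M_\ell,\qquad N=\lceil0.6a/b\rceil,\qquad N_B=\lceil1.01(1-a)k/b\rceil.$$

Let $Y_1,Y_2,\dots$ be the successive draws $y$ used by actions of level greater than $\ell$, including level $\infty$. If there are finitely many, extend the sequence by independent draws. Each action is chosen before its draw, so the $Y_i$ are independent and uniform on $A$. The same reasoning applies to the draws used by level $\ell$, and to the draws in $B$.

We claim that $u$ and $\sigma$ can be chosen so that the following four events hold together with probability at least $1-2^{-\ell}$.

- **(E1)** Once $N_B$ draws in $B$ are stored, $\mathsf B$ has value below $\log(b/k)$.
- **(E2)** Once finer levels have been played $N$ times, all their actions have value below $\log(b/k)$.
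- **(E3)** Every tile has at least $0.54M$ *safe* sites. A site is safe if it is at distance at least $u+\sigma$ from $Y_1,\dots,Y_N$ and at least $u$ from all coarser sites.
- **(E4)** Among the first $\lfloor0.535JM\rfloor$ draws of level $\ell$, each tile occurs fewer than $0.54M$ times.

As $u\to0$, Lemma 2 gives (E1), and the law of large numbers gives (E4).

For (E2), apply Lemma 2 with one neighbor. Since $\psi(1)<\log0.6$, with probability tending to one,

$$\frac1a\int_A\log\big(V\min_{i\le N}|y-Y_i|^p\big)\,dy<\log b.$$

By monotone convergence, for small $\sigma$ this strict inequality survives adding $2\sigma$ to the minimum distance, except on an event of arbitrarily small probability. After $N$ plays of finer levels, the buffer holds $m\ge k$ points within $\sigma$ of each $Y_i$. A finer action with draw $y$ then lands at a point whose kNN distance is at most $\min_i|y-Y_i|+2\sigma$. This gives (E2).

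For (E3), a given site is at distance more than $u$ from all of $Y_1,\dots,Y_N$ with probability $(1-b/a)^N\to e^{-0.6}>0.548$. A ball of radius $u$ contains at most $3^p$ sites. By the Efron–Stein inequality, the number of such sites in a tile therefore has variance at most $9^pN=o(M^2)$. The coarser sites are fixed in number and exclude at most $3^p$ sites each. Chebyshev's inequality, followed by a small enough choice of $\sigma$, gives (E3). The claim is proved.

Since $0.535/1.01>0.52$ and $e^L=2^p\Delta_pm/k$, formula (5) lets us also require

$$\frac{0.535\,JMm}{N_B+m}\ge\lambda\,\frac a{1-a},\qquad M\ge\ell.\tag{7}$$

**The run.** Assume (E1)–(E4). The optimal value is nonincreasing in time. Let $T_\ell$ be the number of iterations in which it is at least $\log(b/k)$.

During these iterations, at most $N_B+m$ states are collected in $B$, by (E1). Finer levels are played at most $N$ times, by (E2). An action that names a visited site has value $-\infty$, so each play of a level at most $\ell$ visits a new site. Thus $T_\ell$ is finite.

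At iteration $T_\ell+1$, every action of level $\ell$ has value below $\log(b/k)$. So there is a tile in which every site has kNN distance less than $u$. The only buffer points at distance less than $u$ from a safe site are its own copies, stored by level $\ell$. Hence all safe sites of this tile have been visited, and level $\ell$ has drawn the tile at least $0.54M$ times.

By (E4), level $\ell$ has been played more than $0.535JM$ times. Together with (7), this gives

$$\mu_{T_\ell}(A)\ge\omega,\qquad T_\ell\ge\ell/2.$$

**Conclusion.** By Borel–Cantelli, these inequalities almost surely hold for all large $\ell$. Since $A$ is closed, any limit point $\mu$ of $(\mu_{T_\ell})$ has $\mu(A)\ge\omega$. Therefore

$$h^*-h(\mu)\ge\mathrm{kl}(\omega\|a)>0.$$

If $\log\lambda>1$, take $\omega=1-1/\log\lambda$. By (6), the loss is then at least $\Phi(\log\lambda)\ge\Phi(L-\log2)$. Otherwise $\Phi(L-\log2)=0$, and any $\omega$ will do.

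For $G$, compare with the policy $\mathsf B$. Its entropy is $\log(1-a)$, and $\mathrm{KL}(d_{\mathsf B}\|\mu)\ge-\log\mu(B)\ge-\log(1-\omega)$. By (6),

$$G(\mu)\ge\log(1-a)-\log(1-\omega)+\mathrm{kl}(\omega\|a)=\omega\log\lambda.$$

Since $\log\lambda>L-\log2$, choosing $\omega$ close to one gives $G(\mu)\ge L-\log2$. ∎
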